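\documentclass[conference,onecolumn]{IEEEtran}
\usepackage{amsfonts,amsmath,amssymb,cite}
\newtheorem{theorem}{Theorem}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{remark}[theorem]{Remark}
\newcommand{\E}{\mathbb{E}}
\newcommand{\KL}{\mathrm{KL}}
\newcommand{\var}{\mathrm{var}}

\begin{document}

\title{The Rate-Distortion-Leakage Tradeoff of Two Competing RTOs\\
Decouples Only for Gaussian States}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Two regional transmission organizations (RTOs) that exchange data to improve
their state estimates also reveal their states to each other. For Gaussian
states, Sankar, Kar, Tandon and Poor showed that the rate-distortion-leakage
region \textit{decouples}: what one RTO must send and leak is fixed by the
accuracy its neighbor requires, and one round is enough. This paper asks which
other state distributions have that property. For independent scalar states of
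finite variance, linear measurements with positive couplings, and Gaussian
noise, the answer is none. Unless both states are Gaussian, there is an RTO
whose least rate, at every nontrivial distortion level, decreases strictly with
the rate of its neighbor, however large that rate already is. The tradeoff
between distortion and leakage alone is then studied at weak coupling, for
states with all moments finite and supports that have an accumulation point.
Its exact limit is found when the RTO being helped accepts no additional
leakage, and when it accepts any. Apart from two ratios of the couplings, this
tradeoff also fails to decouple at sufficiently weak coupling unless both
states are Gaussian.
\end{abstract}

\section{Introduction}

Neighboring regional transmission organizations (RTOs) operate parts of one
physical grid, so the meters of each respond to the states of both. Each RTO
can therefore improve the other's estimate, but in doing so it exposes its own
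state to a competitor. Sankar, Kar, Tandon and Poor \cite{SKTP} named this
conflict \textit{competitive privacy} and solved it for two RTOs with Gaussian
states.

\textit{Decoupled Exchange}: The solution in \cite{SKTP} splits into two
one-way problems. The rate and leakage of RTO 1 are determined by the
distortion requested by RTO 2, and nothing RTO 2 discloses can lower them.
The game-theoretic study \cite{BSP} is built on this solution, and
\cite{SP} treats a Gaussian model with many agents. Grid states, however, can
be bounded, heavy-tailed, or clustered around a few operating points. It is
natural to ask how far beyond the Gaussian distribution the splitting extends.

\textit{Rate Loss}: The explanation given in \cite{SKTP} is that Gaussian
Wyner-Ziv coding \cite{WZ} has no rate loss: the encoder gains nothing from
seeing the decoder's side information. This property is not confined to
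Gaussian pairs. It holds when the source is the side information plus
independent Gaussian noise \cite{PCR}, and Rebollo-Monedero and Girod
\cite{RG} extended this to a class of noisy sources with arbitrarily
distributed side information. These are sufficient conditions. For directly
observed sources, Zamir \cite{Zamir} bounded the loss from above. None of these
results says when the loss must be positive.

\textit{Interaction vs.\ Privacy}: Within Kaspi's theory of two-way source
coding \cite{Kaspi}, Ma and Ishwar \cite{MI} found a binary example in which a
preliminary message from the decoder lowers the total rate. The closest work on
privacy is that of Moraffah and Sankar \cite{MS}. They show that one round is
optimal for Gaussian data, and give conditions and examples over finite
alphabets in which more rounds reduce leakage. We know of no earlier converse
to the Gaussian result.

\textit{Contributions}: We keep the two-RTO model of \cite{SKTP}, with its
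positive couplings and Gaussian noise, and let the independent states have
arbitrary distributions of finite variance. Theorem \ref{ThRDL} shows that, in
every such grid, the rate-distortion-leakage region decouples if and only if
both states are Gaussian. In all other cases, at least one RTO cannot attain
its conditional rate-distortion function at any nontrivial distortion level,
whatever the number of rounds and whatever finite rate its neighbor uses. The
proof shows that attaining it restricts the complex zeros of the measurement
density. The use of such zeros to detect Gaussianity goes back to Cram\'er's
theorem \cite{Lukacs}; see \cite{Zhang} for a recent application to the minimum
mean square error.

Theorem \ref{ThUP} shows that the failure also occurs when rates are
unconstrained. It concerns weak coupling, and assumes that the states have all
moments finite and supports with an accumulation point. It gives the exact
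limiting tradeoff between one RTO's leakage and the other's distortion, with
and without additional leakage in the reverse direction. The two answers can
differ by an arbitrarily large factor.

Section \ref{SecMM} sets up the problem. Section \ref{SecMR} contains the two
theorems, their proofs and an example, and Section \ref{SecCR} describes what
remains open.

\section{Model and Metrics}\label{SecMM}

\subsection{Model}

RTO $m\in\{1,2\}$ measures $Y_m=S_m+Z_m$, where
\[
S_1=X_1+\alpha X_2,\qquad S_2=\beta X_1+X_2,\qquad
Z_m\sim\mathcal N(0,\sigma_m^2),
\]
and $\alpha,\beta,\sigma_1,\sigma_2>0$. The variables $X_1,X_2,Z_1,Z_2$ are
independent. The states $X_1,X_2$ have mean zero and variance one, and their
distributions are otherwise arbitrary. Both RTOs know the model, and RTO $m$
sees the sequence $Y_m^n$ produced by $n$ independent copies of it.

We write $X=(X_1,X_2)$, $Y=(Y_1,Y_2)$, $p$ for the density of $Y$, and
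$g_m(y)=\E[X_m|Y=y]$. Logarithms are natural, $\|\cdot\|$ is the $L^2$ norm,
$A-B-C$ denotes a Markov chain, and constants $C$ in estimates may change from
line to line.

\subsection{Metrics}

\textit{Utility}: The distortion $D_m$ is the mean square error per sample of
the estimate of $X_m^n$ at RTO $m$. Its range of interest lies between
$D_{\min,m}=\E\,\var(X_m|Y)$ and $D_{\max,m}=\E\,\var(X_m|Y_m)$.

\textit{Privacy}: If $J$ is the transcript of the exchange, the leakages are
\[
L_1=\tfrac1n I(X_1^n;J,Y_2^n),\qquad L_2=\tfrac1n I(X_2^n;J,Y_1^n).
\]

\subsection{Communication Protocol}

In each of $K$ rounds, each RTO sends an index from a finite set. It chooses
the index, possibly at random, from its own measurements and the messages of
earlier rounds. In particular, when $K=1$ neither message depends on the other.
The rate $R_m$ is $1/n$ times the logarithm of the product of the sizes of the
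sets used by RTO $m$. The final estimate at RTO $m$ is a function of
$(J,Y_m^n)$.

Multiplying the probabilities of successive messages gives a factorization
\begin{equation}
\Pr[J=j\,|\,y_1^n,y_2^n]=e_{1,j}(y_1^n)\,e_{2,j}(y_2^n). \label{Rect}
\end{equation}
The chain rule, applied one message at a time, gives the standard bounds
\begin{equation}
I(Y_1^n;J|Y_2^n)\le nR_1,\qquad I(Y_2^n;J|Y_1^n)\le nR_2,\qquad
I(Y_1^n;Y_2^n|J)\le nI(Y_1;Y_2). \label{Std}
\end{equation}

\begin{definition}
The rate-distortion-leakage region $\mathcal R$ is the closure of the set of
tuples $(R_1,R_2,D_1,D_2,L_1,L_2)$ that bound from above the performance of
some protocol, with $n$ and $K$ arbitrary. The utility-privacy region
$\mathcal T$ is defined in the same way without the rates. We say that
$\mathcal R$ \textit{decouples} if it is the product of its projections on
$(R_1,L_1,D_2)$ and $(R_2,L_2,D_1)$, and similarly for $\mathcal T$.
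\end{definition}

\section{Main Results}\label{SecMR}

We consider the help that RTO 1 gives to RTO 2 and abbreviate $g=g_2$. The
other direction is obtained by exchanging labels.

\subsection{Rate-Distortion-Leakage Tradeoff}

Let $R^*(D,r)$ be the least $R_1$ in $\mathcal R$ subject to $D_2\le D$ and
$R_2\le r$. We compare it with the conditional rate-distortion function
\[
R^\circ(D)=\inf\{I(Y_1;W|Y_2):\ W-Y-X,\ \E(X_2-W)^2\le D\}.
\]
Here $\E(X_2-W)^2=D_{\min,2}+\E(g(Y)-W)^2$. The function $R^\circ$ is convex
and nonincreasing, is finite for $D>D_{\min,2}$, and vanishes at $D_{\max,2}$.

\begin{theorem}\label{ThRDL}
For all $\alpha,\beta,\sigma_1,\sigma_2>0$ and all independent states of mean
zero and variance one, the following are equivalent:
\begin{itemize}
\item[(a)] both states are Gaussian;
\item[(b)] protocols with one round achieve all of $\mathcal R$;
\item[(c)] $\mathcal R$ decouples.
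\end{itemize}
If (a) fails then, after possibly exchanging the labels of the RTOs,
$D_{\min,2}<D_{\max,2}$, and for every $D\in(D_{\min,2},D_{\max,2})$ the
function $r\mapsto R^*(D,r)$ is strictly decreasing on $[0,\infty)$ with limit
$R^\circ(D)$. No exchange of labels is needed if
\begin{equation}
\text{the support of $X_2$ has an accumulation point in $\mathbb R$},\quad
\alpha\beta\notin\{1,\,1+\sigma_2^2\},\quad
\alpha(\beta^2+\sigma_2^2)\ne\beta. \label{Gen}
\end{equation}
\end{theorem}

\begin{remark}
The exchange of labels cannot always be avoided. Suppose that $X_2$ is Gaussian
and $\alpha\beta=1+\sigma_2^2$. Then $Y_1-Y_2/\beta$ is Gaussian and independent
of $Y_2$, and $g(Y)$ is a multiple of it plus a function of $Y_2$. By \cite{RG},
RTO 1 has no rate loss, whatever the distribution of $X_1$. If $X_1$ is not
Gaussian, the theorem places the loss at RTO 2.
\end{remark}

The proof uses two classical results. By Cram\'er's theorem, nonconstant
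independent variables with a Gaussian sum are Gaussian. By Hadamard's theorem,
two entire functions of order at most two with the same zeros and
multiplicities have ratio $e^P$, where $P$ is a polynomial of degree at most
two. We apply the latter to
\[
q(\eta)=\E\exp\sum_{m=1}^2\Big(\eta_mS_m-\frac{S_m^2}{2\sigma_m^2}\Big),
\qquad \eta\in\mathbb C^2 .
\]
This function is entire, is positive on $\mathbb R^2$, and satisfies
$|q(\eta)|\le e^{C|\eta|^2}$. With $\eta_m=y_m/\sigma_m^2$, the density $p(y)$
is $q(\eta)$ times the noise density. Each $g_m$ is the ratio of an entire
function to $q$, and so is real analytic. On $\mathbb R^2$, the function
$\Lambda=\log q$ is convex, and it is bounded below by Jensen's inequality.
Hence
\begin{equation}
|\Lambda(\eta)|\le C(1+|\eta|^2),\qquad |\nabla\Lambda(\eta)|\le C(1+|\eta|),
\qquad \Lambda_m(\eta)=\E[S_m|Y=y], \label{Growth}
\end{equation}
where subscripts on $\Lambda$ denote partial derivatives.

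We first show that $R^*(D,r)$ decreases to $R^\circ(D)$, and then analyze the
case of equality.

\begin{IEEEproof}
\textit{Lower bound on $R_1$}: Given a protocol, let $T$ be an independent
uniform time index, and let $(X,Y)$ denote the samples at time $T$. As in
\cite{Kaspi}, put $U=(T,J,Y_1^{T-1},Y_{2,T+1}^n)$. By (\ref{Std}) and the
independence of the samples,
\[
nR_1\ge\sum_t I(Y_{1t};J,Y_1^{t-1},Y_2^{t-1},Y_{2,t+1}^n|Y_{2t})
\ge nI(Y_1;U|Y_2).
\]
Expanding in reverse time order gives $R_2\ge I(Y_2;U|Y_1)$.

By (\ref{Rect}), the density given $U$ of the measurements not included in $U$
is proportional to
\[
p(y_{1t},y_{2t})\Big[e_{1,j}(y_1^n)\prod_{i>t}p(y_{1i}|y_{2i})\Big]
\Big[e_{2,j}(y_2^n)\prod_{i<t}p(y_{2i}|y_{1i})\Big].
\]
The free variables in the first bracket belong to RTO 1, and those in the second
to RTO 2. Therefore the law of $Y$ given $U=u$ has the form
\begin{equation}
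p(y_1,y_2)\,\mu_u(dy_1)\,\nu_u(dy_2), \label{Prod}
\end{equation}
and $Y_2^{T-1}$ is independent of $Y_1$ given $(U,Y_2)$. The protocol's estimate
is a function of $(U,Y_2,Y_2^{T-1})$, so $W=\E[g(Y)|U,Y_2]$ has distortion at
most $D_2$. By continuity of $R^\circ$, we obtain $R^*(D,r)\ge R^\circ(D)$ for
$D>D_{\min,2}$.

\textit{An achievable scheme}: Take a nearly optimal $W$ in the definition of
$R^\circ$. Quantizing it, we may assume that it has finitely many values. Let
$\bar Y=(\bar Y_1,\bar Y_2)$ be a finite quantization of $Y$. RTO 2 sends
$\bar Y_2^n$, and RTO 1 answers with a code for the test channel
$P_{W|\bar Y}$. By the conditional rate-distortion theorem for finite alphabets
\cite{Gray}, this achieves rate $I(\bar Y_1;W|\bar Y_2)$ and distortion
$1-2\E[W\,\E[X_2|\bar Y]]+\E W^2$. As the quantization is refined, these tend
to $I(Y_1;W|Y_2)$ and $\E(X_2-W)^2$ by martingale convergence. Thus
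$R^*(D,r)\to R^\circ(D)$ as $r\to\infty$.

Sending $\bar Y_1^n$ shows that $R^*(D,0)<\infty$, and time sharing shows that
$R^*(D,\cdot)$ is convex. It is therefore strictly decreasing unless
\begin{equation}
R^*(D,r)=R^\circ(D)\quad\text{for some }r<\infty. \label{Equal}
\end{equation}
Call RTO 1 \textit{loss-free} if $D_{\min,2}=D_{\max,2}$, or if (\ref{Equal})
holds for some $D\in(D_{\min,2},D_{\max,2})$. Define the term symmetrically for
RTO 2. We shall prove the following claim.
\begin{quote}
If both RTOs are loss-free, or if RTO 1 is loss-free and (\ref{Gen}) holds, then
both states are Gaussian.
\end{quote}

\textit{Existence of an optimizer}: Assume (\ref{Equal}) at an interior $D$. Let
$(U_k,W_k)$ be the variables constructed above from protocols approaching this
point. The quantities
\[
I(Y;U_k)\le I(Y_1;U_k|Y_2)+I(Y_2;U_k|Y_1)+I(Y_1;Y_2)
\]
are bounded. Let $\pi_k$ be the conditional law of $(Y_1,Y_2,W_k)$ given $U_k$,
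a random probability measure on $\mathbb R^3$. Since $\E W_k^2\le1$, the mean
measures are tight. Along a subsequence, $\pi_k$ thus converges in distribution
to a random measure $\pi$. Set $U=\pi$ and draw $(Y,W)$ from $\pi$. Then $Y$ has
density $p$.

Each $\pi_k/p$ is the product of a measure in $y_1$ and a measure in $(y_2,w)$.
Writing $\langle h\rangle=\int(h/p)\,d\pi_k$, this says that
$\langle a_1b_1\rangle\langle a_2b_2\rangle
=\langle a_1b_2\rangle\langle a_2b_1\rangle$ for all compactly supported
continuous $a_i(y_1)$ and $b_i(y_2,w)$. Since $p$ is positive and continuous,
this property is closed under weak limits. Hence $U$ satisfies (\ref{Prod}), and
$W$ is independent of $Y_1$ given $(U,Y_2)$.

The three functionals
\[
\KL(\pi_Y\|P_Y),\qquad \KL(\pi_Y\|\pi_{Y_2}P_{Y_1|Y_2}),\qquad
\int(g(y)-w)^2\,d\pi
\]
are nonnegative and lower semicontinuous in $\pi$. For the second, note that
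$P_{Y_1|Y_2=y_2}$ is continuous in $y_2$. Taking expectations gives
$I(Y;U)<\infty$, $I(Y_1;U|Y_2)\le R^\circ(D)$, and distortion at most $D$.
Replacing $W$ by $w(U,Y_2)=\E[g(Y)|U,Y_2]$ does not increase the distortion.
Since $D<D_{\max,2}$, this estimate is not a function of $Y_2$ alone. In
particular, $R^\circ(D)>0$.

\textit{Conditions for optimality}: It follows that $R^\circ$ has a subgradient
$-\lambda<0$ at $D$. The pair $(U,w)$ minimizes
$I(Y_1;U|Y_2)+\lambda\E(g-w)^2$ over all channels from $Y$, whether or not they
satisfy (\ref{Prod}). We now use the usual variational argument of
rate-distortion theory \cite{Csiszar}. Let $Q(\cdot|y_2)$ be the law of $U$
given $Y_2=y_2$. For any channel $P$, the objective is at most
\[
\E\,\KL\big(P(\cdot|Y)\,\|\,Q(\cdot|Y_2)\big)+\lambda\E(g-w)^2,
\]
with equality for our optimal channel. The unique minimizer of this expression
is proportional to $e^{-\lambda(g-w)^2}Q$, so it is our channel. By Bayes' rule,
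for almost every $(u,y_2)$ the conditional density of $Y_1$ is
\begin{equation}
p(y_1|y_2)\,\frac{e^{-\lambda(g(y)-w(u,y_2))^2}}{N(y)},\qquad
N(y)=\int e^{-\lambda(g(y)-w(u',y_2))^2}Q(du'|y_2). \label{Gibbs}
\end{equation}

Draw $U$ and $U'$ independently from $Q(\cdot|Y_2)$. With positive probability,
$w(U,Y_2)\ne w(U',Y_2)$. Moreover $I(Y_2;U,U')\le2I(Y_2;U)<\infty$, so $Y_2$ has
a density given $(U,U')$. We can therefore fix $u,u'$ and a set $\mathcal B$ of
positive Lebesgue measure with the following properties. For $y_2\in\mathcal B$,
the laws $P_{y_2}$ and $P'_{y_2}$ of $Y_1$ given $(u,y_2)$ and $(u',y_2)$ are
proportional to $p(\cdot,y_2)\mu_u$ and $p(\cdot,y_2)\mu_{u'}$. They have the
densities (\ref{Gibbs}), and the means of $g$ under them are $w(u,y_2)$ and
$w(u',y_2)$. Finally, $\Delta(y_2)=w(u',y_2)-w(u,y_2)\ne0$.

Dividing the two densities gives
\begin{equation}
\log\frac{dP'_{y_2}}{dP_{y_2}}(y_1)
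=2\lambda\Delta(y_2)\big(g(y)-w(u,y_2)\big)-\lambda\Delta(y_2)^2. \label{Ratio}
\end{equation}
The left side depends on $y_2$ only through an additive constant. Thus, with
$F=\partial g/\partial y_1$, the function $\Delta(y_2)F(\cdot,y_2)$ is the same
for all $y_2\in\mathcal B$. Consequently
\begin{equation}
F(y_1,y_2)F(y_1',y_2')=F(y_1,y_2')F(y_1',y_2) \label{Rank}
\end{equation}
for $y_2,y_2'\in\mathcal B$, and by analyticity for all real arguments. If
$D_{\min,2}=D_{\max,2}$, then $F\equiv0$. So (\ref{Rank}) holds whenever RTO 1 is
loss-free.

\textit{The case $\alpha\beta=1$}: Condition (\ref{Gen}) excludes this case, so
both RTOs are loss-free. Since $S_2=\beta S_1$, the functions $\Lambda,g_1,g_2$
depend only on $t=\eta_1+\beta\eta_2$. Write $g_m=h_m(t)$. Identity (\ref{Rank})
and its counterpart for RTO 2 give
\[
h_m'(t+s+s')\,h_m'(t)=h_m'(t+s)\,h_m'(t+s'),
\]
so each $h_m'$ is a constant multiple of a real exponential. By (\ref{Growth}),
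$h_1+\alpha h_2=\Lambda_1$ grows at most linearly. Its derivative must then be
constant, and $\Lambda$ is quadratic. Hence $Y$ is Gaussian, and Cram\'er's
theorem proves the claim. From now on $\alpha\beta\ne1$, so that
\begin{equation}
g_2=\frac{\Lambda_2-\beta\Lambda_1}{1-\alpha\beta},\qquad
g_1=\frac{\Lambda_1-\alpha\Lambda_2}{1-\alpha\beta}. \label{Means}
\end{equation}

\textit{Zeros of $q$}: We show that the zero set of $q$ in $\mathbb C^2$ is a
union of lines parallel to the axes. Up to a constant factor, $F$ is the
meromorphic function $\Lambda_{12}-\beta\Lambda_{11}$. By (\ref{Rank}), it is
either zero or the product of a meromorphic function of $\eta_1$ and one of
$\eta_2$. Its poles therefore lie on a locally finite union of lines parallel
to the axes.

Suppose that the zero set has an irreducible component that is not such a line.
Near a generic point of this component,
$q=(\eta_1-z(\eta_2))^k\tilde q$, where $k\ge1$, the functions $z$ and
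$\tilde q$ are holomorphic, and $z'$ and $\tilde q$ do not vanish.
Differentiation gives
\[
\Lambda_{12}-\beta\Lambda_{11}=\frac{k(z'+\beta)}{(\eta_1-z)^2}+O(1),\qquad
\Lambda_{12}-\alpha\Lambda_{22}=\frac{kz'(1+\alpha z')}{(\eta_1-z)^2}
+O\Big(\frac1{|\eta_1-z|}\Big).
\]
The first expression has no pole here, so $z'\equiv-\beta$. If RTO 2 is
loss-free, the second has no pole either. Then $z'\equiv-1/\alpha$, contrary to
$\alpha\beta\ne1$.

Suppose instead that (\ref{Gen}) holds. Since $z'\equiv-\beta$, the function $q$
vanishes on a whole line $\eta_1+\beta\eta_2=z_0$. On this line
$\theta=\alpha\eta_1+\eta_2$ takes every complex value. Write
$\sum_mS_m^2/(2\sigma_m^2)=c_1X_1^2+c_{12}X_1X_2+c_2X_2^2$, where $c_{12}>0$,
and put $M(z)=\E e^{zX_1-c_1X_1^2}$. Then
\[
\E\big[e^{\theta X_2-c_2X_2^2}M(z_0-c_{12}X_2)\big]=0\quad\text{for all }\theta .
\]
By uniqueness of Fourier transforms, $M(z_0-c_{12}x)=0$ on the support of $X_2$.
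That support has an accumulation point and $M$ is entire, so $M\equiv0$. This
contradicts $M(0)>0$.

\textit{Factorization of $p$}: No line of zeros $\eta_2=\text{const}$ has a real
constant, because $q>0$ on $\mathbb R^2$. For real $\eta_2$, the zeros of
$q(\cdot,\eta_2)$ thus form a fixed discrete set. Their multiplicities do not
depend on $\eta_2$, by the argument principle. The same holds with the variables
exchanged. Hadamard's theorem now shows that
\[
\Lambda(\eta_1,\eta_2)-\Lambda(\eta_1,0)-\Lambda(0,\eta_2)+\Lambda(0,0)
\]
is a polynomial of degree at most two in each variable. It vanishes on both axes
and is $O(1+|\eta|^2)$, so it is a multiple of $\eta_1\eta_2$. Therefore
\begin{equation}
p(y)=A_1(y_1)A_2(y_2)e^{\gamma y_1y_2} \label{Fact}
\end{equation}
with $A_1,A_2>0$. Here $\gamma\ne0$, since $\E[Y_1Y_2]=\alpha+\beta>0$. By
(\ref{Means}), $g(y)$ is the sum of a function of $y_2$ and a function
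$\psi(y_1)$, where $\psi$ is an affine function plus a nonzero multiple of
$(\log A_1)'$. By (\ref{Growth}), $\psi$ grows at most linearly.

\textit{The factor $A_1$ is Gaussian}: It suffices to show that $\psi$ is
affine. We may assume that $\psi$ is not constant. Then
$D_{\min,2}<D_{\max,2}$, so (\ref{Gibbs}) and (\ref{Ratio}) are available. Since
$F=\psi'$, the function $\Delta$ is constant on $\mathcal B$. Put
$\phi=2\lambda\Delta\psi$, $c=\lambda\Delta^2$, $t=y_1$ and $s=\gamma y_2$. By
(\ref{Fact}) and (\ref{Ratio}), the densities of $P_{y_2}$ and $P'_{y_2}$ are
proportional to $f(t)e^{st}$ and $e^{\phi(t)}f(t)e^{st}$, where $f$ does not
depend on $y_2$.

Fix one $y_2\in\mathcal B$ in (\ref{Gibbs}). Restricting the integral to values
of $u'$ with $|w(u',y_2)|\le C$ gives $N\ge C^{-1}e^{-\lambda(|g|+C)^2}$. Thus
$f$ can be taken positive and continuous, with $f(t)\le CA_1(t)e^{C|t|}$. Write
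$\hat f(s)=\int f(t)e^{st}dt$. By (\ref{Fact}) and (\ref{Growth}),
\[
\hat A_1(\gamma y_2)=p_{Y_2}(y_2)/A_2(y_2)\le e^{C(1+y_2^2)}
\quad\text{for all real }y_2 .
\]
It follows that $\hat f$, $\widehat{e^\phi f}$ and $\widehat{\phi f}$ are entire
and bounded by $e^{C(1+|s|^2)}$.

The mean of (\ref{Ratio}) under $P_{y_2}$ is $-c$. In terms of these transforms,
\begin{equation}
\widehat{e^\phi f}\big/\hat f=e^{\kappa},\qquad\text{where}\quad
\kappa=c+\widehat{\phi f}\big/\hat f. \label{Key}
\end{equation}
This holds on $\gamma\mathcal B$, and by continuation wherever $\hat f\ne0$ in
$\mathbb C$. A pole of $\kappa$ would be an essential singularity of $e^\kappa$,
whereas the left side of (\ref{Key}) is meromorphic. So $\kappa$ is entire. Then
$\widehat{e^\phi f}$ and $\hat f$ have the same zeros, and $\kappa$ is a
polynomial by Hadamard's theorem.

For real $s$, Jensen's inequality bounds the mean of $|t|$ under the density
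$f(t)e^{st}/\hat f(s)$ by
\[
\log\frac{\hat f(s+1)+\hat f(s-1)}{\hat f(s)}\le C(1+|s|).
\]
The last inequality holds because $\log\hat f$ is convex and at most
$C(1+s^2)$. As $\phi$ grows at most linearly, so does $\kappa$. Hence
$\kappa(s)=\kappa_0+\kappa_1s$ with real coefficients.

Inverting the two identities in (\ref{Key}) on the imaginary axis yields
\[
e^{\phi(t)}f(t)=e^{\kappa_0}f(t-\kappa_1),\qquad
\phi f=(\kappa_0-c)f-\kappa_1f' .
\]
The first shows that $\kappa_1\ne0$, as $\phi$ is not constant. The second holds
in the sense of distributions, and shows that $f$ is continuously
differentiable. Eliminating $\log f$ between them, we find
\[
\phi(t)=c+\frac1{\kappa_1}\int_{t-\kappa_1}^t\phi(t')\,dt' .
\]
The characteristic function of a uniform distribution equals one only at the
origin. The Fourier transform of the tempered distribution $\phi$ is therefore
supported at the origin, and $\phi$ is a polynomial. Having at most linear
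growth, it is affine. Hence $\log A_1$ is quadratic.

\textit{Conclusion}: If both RTOs are loss-free, then $\log A_2$ is quadratic as
well. So $Y$ is Gaussian, and Cram\'er's theorem proves the claim. If instead
(\ref{Gen}) holds, then (\ref{Fact}) shows that $Y_1-\rho Y_2$ is Gaussian and
independent of $Y_2$ for some $\rho$. Necessarily
$\rho=(\alpha+\beta)/(1+\beta^2+\sigma_2^2)$. The coefficients of $X_1$ and
$X_2$ in $Y_1-\rho Y_2$ are $1-\rho\beta$ and $\alpha-\rho$. Both are nonzero by
(\ref{Gen}), and Cram\'er's theorem again proves the claim.

The claim gives the assertions on strict decrease. Each of (b) and (c) implies
$R^*(D,r)=R^*(D,0)$ for all $D$ and $r$, in both directions. For (b), deleting
the message of RTO 2 affects neither $R_1$ nor the best $D_2$. For (c), the
second projection contains a point with $R_2=0$. Thus each of (b) and (c)
implies (a). The reverse implications are the main theorem of \cite{SKTP}: for
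Gaussian states, one Wyner-Ziv message from each RTO simultaneously minimizes
both rates and both leakages for the given distortions. Its converse uses only
(\ref{Std}) and the chain $J-Y^n-X^n$, so it covers randomized encoders.
\end{IEEEproof}

\begin{remark}
The rates enter the lower bound only through (\ref{Std}). The strict inequality
therefore also applies to the information $n^{-1}I(Y_1^n;J|Y_2^n)$ and
$n^{-1}I(Y_2^n;J|Y_1^n)$ disclosed about the measurements. In the non-Gaussian
case, with the labels of the theorem, the first can approach $R^\circ(D)$ only
if the second tends to infinity.
\end{remark}

\subsection{Utility-Privacy Tradeoff at Weak Coupling}

We now drop the rate constraints. Fix $a,b>0$ and let
$(\alpha,\beta)=(\epsilon a,\epsilon b)$. Let $\Gamma_\epsilon(\ell_1,\ell_2)$ be
the largest value of $D_{\max,2}-D_2$ in $\mathcal T$ subject to
\[
L_1\le I(X_1;Y_2)+\ell_1,\qquad L_2\le I(X_2;Y_1)+\ell_2 .
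\]
If $\mathcal T$ decouples, this does not depend on $\ell_2\in[0,\infty]$.

Let $Y_m^0=X_m+Z_m$ be the measurements without coupling, and define
\[
v(y)=\var(X_2|Y_2^0=y),\qquad \hat x(y)=\E[X_1|Y_1^0=y],\qquad
\zeta(y)=\frac{a(y-\hat x(y))}{\sigma_1^2}-\frac{b\,\hat x(y)}{\sigma_2^2}.
\]
When the arguments are omitted, $v=v(Y_2^0)$, $\hat x=\hat x(Y_1^0)$ and
$\zeta=\zeta(Y_1^0)$. Put
\begin{align*}
G(\ell)&=\sup\big\{\|\E[\zeta|U]\|^2:\ U-Y_1^0-X_1,\ I(X_1;U)\le\ell\big\},\\
\Phi(\ell)&=\sup\big\{\E[v^2\,G(\omega(Y_2^0))]:\ \omega\ge0,\
\E\,\omega(Y_2^0)\le\ell\big\}.
\end{align*}
The function $\omega$ divides the leakage of RTO 1 among the samples according
to what RTO 2 has measured.

\begin{theorem}\label{ThUP}
Assume that each state has finite moments of all orders and a support with an
accumulation point in $\mathbb R$. For every $\ell>0$,
\begin{equation}
\lim_{\epsilon\to0}\epsilon^{-2}\Gamma_\epsilon(\ell,0)=\E[v^2]\,G(\ell),\qquad
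\lim_{\epsilon\to0}\epsilon^{-2}\Gamma_\epsilon(\ell,\infty)=\Phi(\ell).
\label{Limits}
\end{equation}
If $X_2$ is not Gaussian and $b\ne a\sigma_2^2$, the second limit exceeds the
first for some $\ell>0$. Consequently, if the states are not both Gaussian and
$b/a\notin\{\sigma_2^2,\sigma_1^{-2}\}$, then for all sufficiently small
$\epsilon>0$ the region $\mathcal T$ does not decouple and is not achieved in one
round.
\end{theorem}

\begin{remark}
At weak coupling, $v^2$ acts as a weight on the error in each sample, and only
the decoder knows this weight. It is distortion side information in the sense
of \cite{MWZ}, arising here from ordinary squared error. The first limit says
that no protocol, of any block length or number of rounds, can exploit the
weight without additional leakage of $X_2$.
\end{remark}

\begin{IEEEproof}
\textit{Expansion of the estimate}: Fix $(X,Z)$. Each of $\E[X_2|Y]$ and
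$\E[X_2|Y_2]$ is the mean of $x_2$ under a posterior proportional to
$e^{H}P_X(dx)$, where $H\le0$ is a polynomial in $(\epsilon,x,X,Z)$. The first
two derivatives of this mean in $\epsilon$ are averages of polynomials in
$(\epsilon,X,Z)$ and at most three draws from the posterior. Each draw has
marginal law $P_X$. By H\"older's inequality, these derivatives are bounded in
$L^2$, uniformly for $\epsilon\in[0,1]$.

The first derivative is the posterior covariance of $x_2$ and
$\partial H/\partial\epsilon$. At $\epsilon=0$ the two means agree, and their
derivatives are
\[
v\Big(\frac{a(Y_1^0-\hat x)}{\sigma_1^2}+\frac{b(X_1-\hat x)}{\sigma_2^2}\Big)
\qquad\text{and}\qquad v\,\frac{bX_1}{\sigma_2^2}.
\]
Hence $\E[X_2|Y]-\E[X_2|Y_2]=\epsilon v\zeta+O(\epsilon^2)$ in $L^2$.

Fix $\tau\in(0,1)$. Choose step functions $\bar v,\bar\zeta$, with finitely many
steps, such that $\|\bar v(Y_2^0)-v\|\le\tau$ and
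$\|\bar\zeta(Y_1^0)-\zeta\|\le\tau$. Let $\mathcal F$ be any observation that
includes $Y_2$ and satisfies $\mathcal F-Y-X$. Conditional expectation is a
contraction in $L^2$, and $Y\to Y^0$ almost surely. Therefore, uniformly in
$\mathcal F$,
\begin{equation}
\epsilon^{-1}\big(D_{\max,2}-\E\,\var(X_2|\mathcal F)\big)^{1/2}
=\big\|\bar v(Y_2)\,\E[\bar\zeta(Y_1)|\mathcal F]\big\|+O(\tau)+o(1)
\label{Gain}
\end{equation}
as $\epsilon\to0$.

\textit{Weak limits}: We have $\KL(P_{X,Y}\|P_{X,Y^0})=O(\epsilon^2)$. Thus
$P_{X,Y}\to P_{X,Y^0}$ in total variation, and $I(X_1,Y_1;X_2,Y_2)\to0$.
Suppose that, for each $\epsilon$, we are given a variable $\xi$ with
$|\xi|\le\max|\bar\zeta|$ and $\xi-Y-X$. Along a subsequence, $(X,Y,\xi)$
converges in law to some $(X,Y^0,\xi)$.

The limit satisfies $\xi-Y^0-X$. Indeed, we may replace $(X,Y)$ by $(X,Y^0)$ at
vanishing cost in total variation, and the posterior of $X$ is continuous in
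$Y^0$. Mutual information is lower semicontinuous under this convergence. The
step functions are continuous almost everywhere, so $\|\bar v(Y_2)\xi\|$
converges. For the same reason, each of the identities
$\E[\bar\zeta(Y_1)|\xi]=\xi$ and $\E[\bar\zeta(Y_1)|\xi,Y_2]=\xi$ passes to the
limit when it holds.

We also need the following consequence of the assumption on the supports:
\begin{equation}
\xi-Y_m^0-X_m\ \text{ and }\ I(X_m;\xi)=0\quad\Longrightarrow\quad
\xi\text{ is independent of }Y_m^0. \label{Compl}
\end{equation}
To prove it, take a bounded $h$ with $\E h(\xi)=0$, and convolve
$\E[h(\xi)|Y_m^0=\cdot\,]$ with the noise density. The result is analytic and
vanishes on the support of $X_m$, so it vanishes everywhere. Gaussian
convolution is injective on bounded functions, so $\E[h(\xi)|Y_m^0]=0$.

\textit{Upper bound for $\ell_2=\infty$}: For each $\epsilon$, take a protocol
within $\epsilon^3$ of the optimal point. Let $T$ be a uniform time index, and
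again let $(X,Y)$ denote the samples at time $T$. Put $\mathcal F=(T,J,Y_2^n)$
and $\xi=\E[\bar\zeta(Y_1)|\mathcal F]$. Since the states are independent over
time, $I(X_1;\xi,Y_2)\le L_1\le\ell+o(1)$.

In the limit, $\omega(y)=I(X_1;\xi|Y_2^0=y)$ has mean at most $\ell$. Given
$Y_2^0=y$, the pair $(X_1,Y_1^0)$ retains its law and $\xi-Y_1^0-X_1$. Hence
\[
\|\bar v(Y_2^0)\xi\|\le\|v\,\E[\zeta|\xi,Y_2^0]\|+O(\tau)
\le\Phi(\ell)^{1/2}+O(\tau).
\]
Now use (\ref{Gain}) and let $\tau\to0$.

\textit{Upper bound for $\ell_2=0$}: Even weakly correlated side information can
be decisive in decoding a long block. We remove this effect by revealing a few
random samples, a device taken from \cite{Montanari,RT}.

Take nearly optimal protocols as before, and fix $\delta\in(0,1)$. Let
$t_1,\dots,t_n$ be a uniformly random ordering of the times. Let $i$ be
independent and uniform on $\{1,\dots,\lceil\delta n\rceil\}$. Let $(X,Y)$ denote
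the samples at time $t_i$, and put
\[
\mathcal C=\big(i,t_1,\dots,t_i,J,\bar\zeta(Y_{1,t_1}),\dots,
\bar\zeta(Y_{1,t_{i-1}})\big),\qquad
\mathcal F=(\mathcal C,Y_2^n),\qquad \xi=\E[\bar\zeta(Y_1)|\mathcal C].
\]
Then $D_2\ge\E\,\var(X_2|\mathcal F)$. The chain rule and (\ref{Std}) give
\[
I(\bar\zeta(Y_1);Y_2^n|\mathcal C)\le\frac{I(Y_1^n;Y_2^n|J)}{\delta n}
\le\frac{I(Y_1;Y_2)}{\delta}\to0 .
\]
By Pinsker's inequality, we may thus replace $\E[\bar\zeta(Y_1)|\mathcal F]$ by
$\xi$ in (\ref{Gain}).

Suppose that $\bar\zeta$ takes $k$ values. The revealed values have entropy at
most $\delta n\log k$. Given $i$ and $t_1,\dots,t_{i-1}$, the time $t_i$ is
uniform on at least $(1-\delta)n$ indices. Also, $\mathcal C$ is determined by
$(J,Y_1^n)$ and the random indices. Independence of the states over time
therefore gives
\[
I(X_1;\xi)\le\frac{L_1+\delta\log k}{1-\delta},\qquad I(X_2;\xi)\le L_2\to0 .
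\]
Pass to the limit. Since $(X_1,Y_1^0)$ and $(X_2,Y_2^0)$ are independent,
$\xi-Y_m^0-X_m$ for both $m$. By (\ref{Compl}), $\xi$ is independent of $Y_2^0$.
Thus
\[
\|\bar v(Y_2^0)\xi\|=\|\bar v(Y_2^0)\|\,\|\xi\|
\le\|v\|\,G\Big(\frac{\ell+\delta\log k}{1-\delta}\Big)^{1/2}+O(\tau).
\]
Time sharing shows that $G$ is concave, so it is continuous at $\ell>0$. Let
$\delta\to0$ and then $\tau\to0$.

\textit{An achievable scheme}: We first note that $G(0+)=0$. To see this, take
channels with $I(X_1;U)\to0$, and a weak limit of $\xi=\E[\bar\zeta(Y_1^0)|U]$.
By (\ref{Compl}), the limit is the constant $\E\bar\zeta(Y_1^0)$. Its absolute
value is at most $\tau$, because $\E\zeta=0$, and $\tau$ is arbitrary.

Choose a nearly optimal $\omega$ with finitely many values and mean less than
$\ell$. For each of these values, choose a nearly optimal channel in the
definition of $G$. Quantizing $\E[\zeta|U]$, we may give each channel finitely
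many outputs. With $n=1$, RTO 2 sends $\omega(Y_2)$, and RTO 1 applies the
corresponding channel to $Y_1$ and sends the output $U$.

Since $U$ has a fixed finite alphabet, the additional leakage
$H(U|Y_2)-H(U|X_1,Y_2)$ is continuous under convergence in total variation. So is
the norm in (\ref{Gain}), because $\bar v$ and $\bar\zeta$ are bounded. The
additional leakage is therefore less than $\ell$ for small $\epsilon$, and the
second limit in (\ref{Limits}) is attained. If $\omega$ is taken constant, RTO 2
sends nothing and $L_2=I(X_2;Y_1)$. This attains the first limit.

\textit{Strict inequality}: If $\zeta\equiv0$, then $\hat x$ is linear. Its slope
must be $1/(1+\sigma_1^2)$, which forces $b=a\sigma_2^2$. Otherwise the
continuous concave function $G$ rises from $0$ to $\E\zeta^2>0$, so it has a
positive derivative at some $\ell>0$.

We have $v=\sigma_2^2+\sigma_2^4(\log p_{Y_2^0})''$, so $v$ is constant only if
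$X_2$ is Gaussian. If $v$ is not constant, choose a bounded $h$ with
$\E h(Y_2^0)=0$ and $\E[v^2h(Y_2^0)]>0$. For small $s>0$, the choice
$\omega=\ell+sh$ gives
\[
\Phi(\ell)\ge\E[v^2]G(\ell)+sG'(\ell)\,\E[v^2h(Y_2^0)]+o(s)>\E[v^2]G(\ell).
\]
Hence $\Gamma_\epsilon(\ell,\infty)>\Gamma_\epsilon(\ell,0)$ for all small
$\epsilon$, and $\mathcal T$ does not decouple. Nor is it achieved in one round,
since the message of RTO 2 could then be deleted. If it is $X_1$ that is not
Gaussian, exchange the labels.
\end{IEEEproof}

\subsection{Illustration}

Let $X_1$ be Gaussian and $b\ne a\sigma_2^2$. Then
$\zeta=(a-b/\sigma_2^2)\hat x$. The Gaussian rate-distortion bound, attained by
adding Gaussian noise to $Y_1^0$, gives
\[
G(\ell)=(a-b/\sigma_2^2)^2\min\big\{1-e^{-2\ell},\,(1+\sigma_1^2)^{-1}\big\}.
\]
Jensen's inequality gives $\Phi(\ell)\le(\sup v^2)G(\ell)$. For small $\ell$,
this is approached by concentrating $\omega$ where $v$ is largest. The ratio of
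the second limit in (\ref{Limits}) to the first therefore tends to
$\sup v^2/\E[v^2]$ as $\ell\to0$.

Suppose now that RTO 2 has two operating points. Let $\sigma=\sigma_2<1$, and let
$X_2$ be an equal mixture of Gaussians with means $\pm\sqrt{1-\sigma^2}$ and
variance $\sigma^2$. Then
\[
v(y)=\frac{\sigma^2}{2}+\frac{1-\sigma^2}{4}\,
\mathrm{sech}^2\Big(\frac{y\sqrt{1-\sigma^2}}{2\sigma^2}\Big).
\]
Here $\sup v=(1+\sigma^2)/4$, while the mean of the second term is exponentially
small in $\sigma^{-2}$. The ratio is thus asymptotic to $1/(4\sigma^4)$ as
$\sigma\to0$, and is about $2550$ at $\sigma=0.1$. Help is most valuable on the
rare samples for which RTO 2 cannot tell its operating point. Pointing out those
samples leaks information about $X_2$.

\section{Concluding Remarks}\label{SecCR}

In the scalar two-RTO model with positive couplings and Gaussian noise, the
decoupling of rate, distortion and leakage found in \cite{SKTP} characterizes
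Gaussian states. For any other pair of independent states of finite variance,
one RTO can always lower its neighbor's rate by disclosing more. Agreements on
data exchange must then treat the two directions together.

For the utility-privacy region alone, we have proved the corresponding
statement only at weak coupling and under the assumptions of Theorem
\ref{ThUP}. Whether it holds at arbitrary coupling remains open. Discrete states
need a different argument even at weak coupling, because (\ref{Compl}) can fail.
For example, if $X_2=\pm1$ with equal probabilities, then $v$ is a function of
$|Y_2^0|$, which is independent of $X_2$.

\end{document}
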